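# Controllability Criteria on SL(2,ℂ) and SL(3,ℝ), and for Low-Rank Controls on SO(n,1) and SU(n,1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Li, Zhang and Tarn characterized the controllable right invariant systems on $SU(1,1)$ by an elliptic condition. We obtain explicit necessary and sufficient conditions on larger groups, for unbounded controls. On $SU(n,1)$ with one control Hamiltonian of rank one, the elliptic condition together with the Lie algebra rank condition is exact for every $n$. On $SO(n,1)$ with a control matrix of rank two, the elliptic condition is replaced by the positivity of one quadratic form. On $SL(2,\mathbb C)$ and $SL(3,\mathbb R)$ we classify all systems, with any number of inputs and no genericity assumption. This also determines the controllable homogeneous bilinear systems on $\mathbb R^3\setminus\{0\}$. The criterion on $SL(3,\mathbb R)$ involves exponential functions, and we prove that no semialgebraic criterion exists there.

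## I. Introduction

Consider the right invariant system

$$\dot X=\Big[A+\sum_{l=1}^r u_l(t)B_l\Big]X,\qquad X(0)=I,\qquad u_l(t)\in\mathbb R, \tag{1}$$

on a connected Lie group $G$. For compact $G$, it is controllable exactly when $A,B_1,\dots,B_r$ generate the Lie algebra of $G$ [2]. For noncompact $G$ this *rank condition* is in general only necessary.

Wu, Li, Zhang and Tarn [1] settled the case $G=SU(1,1)$. For one input and linearly independent $A,B$, they proved that controllability is equivalent to the nonemptiness of

$$\Omega=\{u\in\mathbb R: A+uB\text{ is elliptic}\}. \tag{2}$$

Criteria for the same Lie algebra also occur in the theory of planar bilinear systems [3].

On larger noncompact simple groups, the explicit conditions known to us are sufficient ones [4–7]. The problem of an exact condition is recorded as open for symplectic groups in [8]. On $SL(n,\mathbb R)$, under the rank condition, uncontrollability is equivalent to the existence of an invariant cone in an exterior power [9,10], but the cone remains to be found. Three-dimensional bilinear systems were studied in [11,14], and Sachkov used invariant orthants and one-way hypersurfaces as obstructions [12,13]. We have not seen the text of the short note [11], so individual rows of Table I below may overlap with it.

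This paper proves the following necessary and sufficient conditions, each taken together with the rank condition.

1. On $SU(n,1)$ with one control Hamiltonian of rank one: $\Omega\neq\emptyset$ (Theorem III.7).
2. On $SO(n,1)$: $\langle Av,Av\rangle>0$ for every nonzero $v$ annihilated by all $B_l$. This is exact for all systems if $n\le3$, and for one control matrix of rank two if $n$ is arbitrary (Theorems III.6 and III.9). The case $n=2$ is the main theorem of [1].
3. On $SL(3,\mathbb R)$: explicit inequalities in the entries of $A$, covering all systems (Theorems III.8 and III.10).

Several ingredients are borrowed. We use the enlargement technique of Jurdjevic and Kupka [4] and a theorem of San Martin and Tonelli [15]. The Hermitian form in Theorem III.7 is built as in the spectral factorization proof of the Kalman–Yakubovich lemma [16]. The list of cones in the Appendix is classical in projective geometry (cf. [17]).

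Section II fixes notation and states the quoted results. Section III proves the criteria, first for one input and then for several. Section IV transfers them to related groups and to $\mathbb R^3\setminus\{0\}$. Section V gives examples, including some that show the limits of the criteria, and Section VI concludes.

## II. Preliminaries

### A. The groups

We write $SO(n,1)$, $n\ge 2$, for the connected Lorentz group, and take $n\ge1$ in $SU(n,1)$. The invariant form $\langle\cdot,\cdot\rangle$ has one negative square. In the complex case it is antilinear in the first argument. A vector $v$ is spacelike, null or timelike when $\langle v,v\rangle$ is positive, zero or negative.

An element $M$ of a Lie algebra is *elliptic* if $\{e^{tM}:t\in\mathbb R\}$ has compact closure. An element of $so(n,1)$ or $su(n,1)$ with a timelike eigenvector is elliptic, because the stabilizer of a timelike line is compact.

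Elements of $so(n,1)$ have even rank. Those of rank two are the nonzero maps

$$(v\wedge w)x=\langle v,x\rangle w-\langle w,x\rangle v .$$

### B. Controllability and the reachable set

The $B_l$ are linearly independent, $r\geq1$, and the controls are piecewise constant. Let $\mathcal R$ be the semigroup of states reachable from $I$. The system is *controllable* if $\mathcal R=G$. Let $\mathcal L$ be the Lie algebra generated by $A$ and the $B_l$. Let $\mathcal B$ be the one generated by the $B_l$ alone, and $e^{\mathcal B}$ its connected group. We quote three facts.

**(F1)** [2,18] The set $\mathcal R$ has interior points if and only if the rank condition holds. In that case $\mathcal R=G$ whenever $\mathcal R$ is dense, or $I$ is an interior point, or $G$ is compact.

**(F2)** [4,18] The set $W=\{M: e^{tM}\in\overline{\mathcal R}\text{ for all }t\ge0\}$ is a closed convex cone. It contains $A$ and $\mathcal B$ and is invariant under conjugation by $e^{\mathcal B}$. If $M\in W$ is elliptic, then $-M\in W$.

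**(F3)** [15] Let $G$ be semisimple, with finite center and no compact factors. Let $S\ne G$ be a subsemigroup with interior points. Then for some parabolic subgroup $P\neq G$, there is a nonempty compact $S$-invariant subset of $G/P$ contained in an open Bruhat cell.

Projections between flag manifolds map open cells onto open cells, so $P$ in (F3) may be taken maximal.

## III. Controllability

### A. Auxiliary results

**Lemma III.1.** *If the rank condition holds and $A+M$ is elliptic for some $M\in W$, then (1) is controllable.*

*Proof.* By (F2), $-A=-(A+M)+M\in W$. Hence $\overline{\mathcal R}$ contains the group generated by all $e^{tA}$ and $e^{tB_l}$, which is $G$. Apply (F1). □

In the next three lemmas $G=SO(n,1)$. Put

$$N=\bigcap_l\ker B_l,\qquad V=N^\perp=\sum_l\operatorname{im}B_l,$$

and consider the condition

$$\langle Av,Av\rangle>0\quad\text{for every nonzero }v\in N. \tag{S}$$

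**Lemma III.2.** *Condition (S) is necessary for controllability.*

*Proof.* Suppose $0\ne v\in N$ and $\langle Av,Av\rangle\le0$. For $x$ on the future unit hyperboloid,

$$\frac{d}{dt}\langle v,X(t)x\rangle=-\langle Av,X(t)x\rangle .$$

Since $Av$ is not spacelike, $\langle Av,\cdot\rangle$ does not change sign on the hyperboloid. Thus the nonconstant function $\langle v,\cdot\rangle$ is monotone, in the same direction, along all trajectories. As $G$ is transitive on the hyperboloid, $\mathcal R\neq G$. □

**Lemma III.3.** *Assume the rank condition and (S). If $v\wedge V\subset\mathcal B$ for some nonzero $v\in V$, then (1) is controllable.*

*Proof.* The form is positive definite on $AN$, so some timelike $p$ is orthogonal to $AN$. Skew-symmetry gives $Ap\in N^\perp=V$ and $\langle Ap,p\rangle=0$. If $\langle v,p\rangle\ne0$, then

$$M=-\frac{v\wedge Ap}{\langle v,p\rangle}\in\mathcal B$$

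satisfies $(A+M)p=0$, and Lemma III.1 applies.

If $\langle v,p\rangle=0$, then $v$ is spacelike. For $w,w'\in V$ orthogonal to $v$ we have

$$[v\wedge w,v\wedge w']=\langle v,v\rangle\,w\wedge w'.$$

So $V\wedge V\subset\mathcal B$, and $v$ may be replaced by any nonzero vector of $V$.

Only the case $p\perp V$ remains. Then $V$ is Euclidean, $\dim V\ge2$, and $e^{\mathcal B}=SO(V)$. Choose $T\in SO(V)$ with $TAp=-Ap$. Since $Tp=p$, the element $M=TAT^{-1}\in W$ satisfies $(A+M)p=0$. □

The next lemma uses the limiting argument of [4]. For $SL(2,\mathbb C)$, compare [5,6].

**Lemma III.4.** *If the rank condition holds and $\mathcal B$ contains an invertible matrix $B$, then (1) is controllable.*

*Proof.* Elliptic and parabolic elements of $so(n,1)$ have a nonzero kernel. So, after rescaling, the normal form of $B$ is $D+Z$. Here $D$ is the unit boost of a Lorentzian plane $E$, and $Z\in so(E^\perp)$ is invertible on $E^\perp$.

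Decompose $A$ under $\operatorname{ad}D$:

$$A=A_++A_-+\mu D+Y,\qquad [D,A_\pm]=\pm A_\pm,\quad Y\in so(E^\perp).$$

On each of the eigenspaces for $\pm1$, the map $\operatorname{ad}Z$ is equivalent to $Z$ acting on $E^\perp$.

Choose $s_k\to\infty$ with $e^{s_kZ}\to I$. Then $e^{-s_k}\operatorname{Ad}(e^{s_kB})A\to A_+$. Hence $W$ contains $A_+$, and therefore all $\operatorname{Ad}(e^{sZ})A_+$.

Evaluate on this curve any linear functional that is nonnegative on $W$. The result is a nonnegative trigonometric sum without constant term, so it vanishes. By separation, $-A_+\in W$. In the same way $-A_-\in W$.

Now $M=-A_+-A_--\mu B\in W$, and $A+M=Y-\mu Z$ is elliptic. □

We turn to $SL(3,\mathbb R)$. A *proper cone* is a closed convex cone $K$ that has interior points and contains no line. We say that $M$ *points into* $K$ if $e^{tM}K\subset K$ for all $t\ge0$. By [19], this is equivalent to

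$$\xi Mx\ge0\quad\text{whenever } x\in K,\ \ \xi\ge0\text{ on }K,\ \ \xi x=0, \tag{3}$$

where $\xi$ is a row vector. In $\mathbb R^3$, finitely many boundary rays may be omitted from this test. Indeed, the supporting functionals at such a ray are nonnegative combinations of the limits of those on the two adjacent boundary arcs.

The following is the three-dimensional case of [9,10].

**Lemma III.5.** *Let $G=SL(3,\mathbb R)$ and assume the rank condition. Then (1) is uncontrollable if and only if there is a proper cone $K$, invariant under all $e^{sB_l}$, $s\in\mathbb R$, into which $A$ or $-A$ points.*

*Proof.* Such a cone is preserved by $\mathcal R$ or by $\mathcal R^{-1}$, so $\mathcal R\ne G$.

Conversely, let $\mathcal R\ne G$. By (F3) there is a compact invariant set $C$ in an affine chart of $\mathbb{RP}^2$ or of its dual.

In the first case, regard $C$ as a subset of a plane $\{\xi x=1\}$. Each $g\in\mathcal R$ is joined to $I$ within $\mathcal R$, so $\xi gx>0$ for $x\in C$. The convex cone over $C$ is therefore $\mathcal R$-invariant. It has interior points because $\mathcal R$ does.

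In the second case, the same argument gives a proper cone invariant under all $g^{-T}$. Its dual cone is $\mathcal R^{-1}$-invariant. Finally, $e^{sB_l}$ and $e^{tA}$, $t\ge0$, lie in $\overline{\mathcal R}$. □

### B. The single-input case

Here $r=1$ and $B=B_1$.

**Theorem III.6.** *Let $B\in so(n,1)$ have rank two or be invertible. Then (1) is controllable on $SO(n,1)$ if and only if the rank condition and (S) hold. For $n=2,3$ this covers every $B\ne0$.*

*Proof.* Necessity follows from (F1) and Lemma III.2. If $B=v\wedge w$, then $\mathcal B=v\wedge V$ and Lemma III.3 applies. If $B$ is invertible, use Lemma III.4. □

**Remark.** For $n=2$, identify $\mathbb R^{2,1}$ with the adjoint representation of $su(1,1)$. Then $N=\mathbb RB$, and (S) says that $[A,B]$ is hyperbolic. This implies the rank condition, and it is the condition tabulated in [1].

On $SU(n,1)$, a *control Hamiltonian of rank one* means that

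$$B=i\Big(\Pi-\frac{\operatorname{tr}\Pi}{n+1}I\Big),\qquad \Pi y=\langle w,y\rangle w, \tag{4}$$

where $w\ne0$ may be spacelike, null or timelike. Write $A=iH$. For real $\omega$, use the adjugate matrix to define

$$x(\omega)=\operatorname{adj}(\omega I-H)\,w,\qquad \varphi(\omega)=\langle x(\omega),x(\omega)\rangle .$$

**Theorem III.7.** *Let $B$ have the form (4) and assume the rank condition. The following are equivalent:*

*(a) system (1) is controllable on $SU(n,1)$;*

*(b) $\Omega\ne\emptyset$;*

*(c) the polynomial $\varphi$ takes a negative value on $\mathbb R$.*

*Proof.* The span of the vectors $H^kw$ is invariant under $A$ and $B$, so it equals $\mathbb C^{n+1}$. Hence $x(\omega)=\sum_{k=0}^n\omega^kx_k$, where $x_0,\dots,x_n$ is a basis and $x_n=w$. With $\chi(\omega)=\det(\omega I-H)$,

$$Hx(\omega)=\omega x(\omega)-\chi(\omega)w. \tag{5}$$

Since $H$ is self-adjoint for $\langle\cdot,\cdot\rangle$, both $\chi$ and $m(\omega)=\langle w,x(\omega)\rangle$ are real polynomials. Moreover $m\not\equiv0$, because the $x_k$ form a basis.

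(c)⇒(b). Choose $\omega$ with $\varphi(\omega)<0$ and $m(\omega)\ne0$, and put $u=\chi(\omega)/m(\omega)$. By (5), $x(\omega)$ is a timelike eigenvector of $A+uB$.

(b)⇒(a). This is Lemma III.1.

(a)⇒(c). Suppose that the system is controllable and $\varphi\ge0$. Factor $\varphi=|h|^2$ on $\mathbb R$, with $h$ a complex polynomial of degree at most $n$. There is a linear functional $\ell$ with $\ell(x(\omega))=h(\omega)$. For real $\sigma,\omega$, the left side below is a polynomial that vanishes when $\sigma=\omega$. Therefore

$$\langle x(\sigma),x(\omega)\rangle-\overline{h(\sigma)}h(\omega)=i(\omega-\sigma)\,q(\sigma,\omega),$$

where $q$ has degree at most $n-1$ in each variable and $\overline{q(\sigma,\omega)}=q(\omega,\sigma)$.

Define a Hermitian form $Q$ by letting $Q(x_j,x_k)$ be the coefficient of $\sigma^j\omega^k$ in $q$. Then $Q(w,\cdot)=0$. For all $y,z$,

$$\begin{aligned}Q(Ay,z)+Q(y,Az)&=\langle y,z\rangle-\overline{\ell(y)}\ell(z),\\ Q(By,z)+Q(y,Bz)&=0 .\end{aligned} \tag{6}$$

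The first identity follows from (5) for $y=x(\sigma)$ and $z=x(\omega)$, and these vectors span. The second follows from (4).

If $y$ is null, so is $y(t)=X(t)y$, and (6) gives

$$\frac d{dt}Q(y(t),y(t))=-|\ell(y(t))|^2\le0 .$$

The group contains boosts sending $y$ to $2y$ and to $y/2$. Both are reachable, so $Q(y,y)=0$ for every null $y$.

In standard coordinates, test this on $y=(\eta,e^{i\theta})$ with $|\eta|=1$. It follows that $Q$ is a multiple of $\langle\cdot,\cdot\rangle$. Since $Q(w,\cdot)=0$, we get $Q=0$. Then (6) says $\langle y,y\rangle=|\ell(y)|^2$ for all $y$, which is false for timelike $y$. □

Now let $G=SL(3,\mathbb R)$. The cones invariant under all $e^{sB}$ do not change if $B$ is rescaled or a scalar matrix is added to it. These operations and a real change of basis bring any $B\ne0$ to one of the seven forms $B'$ of Table I. Write $A=(a_{ij})$ in the same basis, and let $E_{ij}$ be the matrix units. Define

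$$F_c(s)=\xi_c(s)\,A\,v_c(s),$$

where

$$\begin{array}{lll}
\text{type 3:}& v_c=(c\cos s,\ c\sin s,\ 1)^T, & \xi_c=(-\cos s,\ -\sin s,\ c),\\
\text{type 4:}& v_c=(s^2/2+c,\ s,\ 1)^T, & \xi_c=(1,\ -s,\ s^2/2-c),\\
\text{type 6:}& v_c=(s,\ 1,\ ce^s)^T, & \xi_c=(-1,\ s-1,\ e^{-s}/c),\\
\text{type 7:}& v_c=(e^{ps},\ c,\ e^{-qs})^T, & \xi_c=(qe^{-ps},\ -1/c,\ pe^{qs}).
\end{array}$$

In each case $\xi_cv_c=0$. For type 7,

$$\begin{aligned}F_c(s)={}&qa_{11}-a_{22}+pa_{33}+pa_{31}e^s+qa_{13}e^{-s}\\&+c\,(qa_{12}e^{-ps}+pa_{32}e^{qs})-c^{-1}(a_{21}e^{ps}+a_{23}e^{-qs}).\end{aligned} \tag{7}$$

For $\sigma=\pm1$, say that $A$ has *property $P_\sigma$* if at least one of the following holds:

- (α) the function (7) is nonnegative on $\mathbb R$ for some $c$ with $\sigma c>0$;
- (β) $\sigma a_{21}\le0$ and $\sigma a_{23}\le0$;
- (γ) $a_{13},\ a_{31},\ \sigma a_{12},\ \sigma a_{32}$ are all nonnegative.

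**Theorem III.8.** *Assume the rank condition. The single-input system (1) on $SL(3,\mathbb R)$ is uncontrollable exactly in the cases listed in Table I.*

**Table I.** Here $J=\operatorname{diag}(1,1,-1)$.

| Type | $B'$ | Uncontrollable if and only if |
|---|---|---|
| 1 | eigenvalues $0,\ 1\pm i\beta$ with $\beta\ne0$ | never |
| 2 | $E_{12}$ | never |
| 3 | $E_{21}-E_{12}$ | $F_c$ does not change sign, for some $c>0$ |
| 4 | $E_{12}+E_{23}$ | $F_c$ does not change sign, for some $c\in\mathbb R$ |
| 5 | $E_{33}$ | $(a_{11}-a_{22})^2+4a_{12}a_{21}\ge0$ and $a_{13}a_{31}+a_{23}a_{32}\ge0$ |
| 6 | $E_{12}+E_{33}$ | $\varepsilon F_c\ge0$ on $\mathbb R$, $\varepsilon a_{21}\le0$ and $\varepsilon ca_{23}\ge0$, for some $c\ne0$ and $\varepsilon=\pm1$ |
| 7 | $\operatorname{diag}(p,0,-q)$ with $p,q>0$, $p+q=1$ | one of $\pm A,\ \pm JAJ$ has both $P_{+1}$ and $P_{-1}$ |

*Proof.* By Lemma III.5, we must apply (3) to $\varepsilon A$, $\varepsilon=\pm1$, on each cone listed in the Appendix.

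*Types 1 and 2.* There is no invariant proper cone.

*Types 3 and 4.* Apart from at most one ray, the boundary consists of the rays through $v_c(s)$, with inner normals $\xi_c(s)$. So (3) reads $\varepsilon F_c\ge0$.

*Type 5.* The cone is $K_0\oplus\mathbb R_{\ge0}e_3$, with $K_0$ any proper planar cone. Write

$$A=\begin{pmatrix}M&b\\ d^T&a_{33}\end{pmatrix}.$$

Condition (3) says that $\varepsilon M$ points into $K_0$, that $\varepsilon b\in K_0$, and that $\varepsilon d^T\ge0$ on $K_0$. These imply that $M$ has real eigenvalues and $d^Tb\ge0$, which are the stated inequalities.

Conversely, assume these inequalities. The matrices $A,B$ have no common nontrivial invariant subspace, so $b$ is cyclic for $M$ and $d$ is cyclic for $M^T$. Thus $f(t)=d^Te^{tM}b$ has at most one real zero, and that zero is simple. As $f(0)\geq0$, there is a sign $\varepsilon$ with $f(\varepsilon t)\ge0$ for all $t\ge0$.

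Let $K_0$ be the closed convex cone generated by $\varepsilon e^{\varepsilon tM}b$, $t\ge0$. It has interior points. It contains no line, because the functionals $\varepsilon d^Te^{\varepsilon tM}$, $t\geq0$, are nonnegative on it and span the dual plane. It meets the three requirements.

*Type 6.* The curved part of the boundary gives $\varepsilon F_c\ge0$. The flat face generated by $-e_1$ and $ce_3$ has inner normal $(0,1,0)$, and gives the other two inequalities.

*Type 7.* After a possible conjugation by $J$, the cone is (A1), with endpoints $c_-\le0\le c_+$. The part of the boundary belonging to $c_\sigma$ is one of the following:

- the rays through $v_{c_\sigma}(s)$, if $0<|c_\sigma|<\infty$;
- the face generated by $e_1,e_3$, if $c_\sigma=0$;
- the two faces generated by $e_1,\sigma e_2$ and by $e_3,\sigma e_2$, if $c_\sigma$ is infinite.

On these parts, (3) becomes (α), (β) and (γ) respectively.

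The two endpoints may be chosen independently, except that they cannot both be zero or both be infinite. These exceptions do not arise. If (β) holds for both signs, then $a_{21}=a_{23}=0$. If (γ) holds for both signs, then $a_{12}=a_{32}=0$. Either gives a common nontrivial invariant subspace of $A$ and $B$, contrary to the rank condition. □

### C. The multi-input case

**Theorem III.9.** *Let $G=SO(n,1)$. Suppose that some linear combination of the $B_l$ is invertible, or that all linear combinations have rank at most two. Then (1) is controllable if and only if the rank condition and (S) hold. For $n=2,3$ this covers every system.*

*Proof.* By Lemmas III.2–III.4, it suffices in the second case to find $0\ne v\in V$ with $v\wedge V\subset\mathcal B$.

The planes $\operatorname{im}B_l$ are distinct. Any two of them meet in a line, since otherwise some $B_j+B_l$ would have rank four. Such planes either share a line $\mathbb Rv$ or lie in one three-dimensional space. If they share a line, then $B_l=v\wedge w_l$, and the $B_l$ span $v\wedge V$. If they do not, then $r=\dim V=3$, and the $B_l$ span $V\wedge V$. □

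**Theorem III.10.** *Let $G=SL(3,\mathbb R)$ and $r\ge2$, and assume the rank condition. Then (1) is uncontrollable if and only if one of the following holds:*

*(i) in some basis all $B_l$ are diagonal, and the off-diagonal entries of $A$ are all nonnegative or all nonpositive;*

*(ii) some symmetric $Q$ of signature $(2,1)$ satisfies $QB_l+B_l^TQ=0$ for all $l$, and $x^TQAx$ does not change sign on $\{x^TQx=0\}$.*

*Proof.* By (3), conditions (i) and (ii) say that Lemma III.5 holds with a simplicial cone and a quadratic cone, respectively. We show that no other cone $K$ can occur.

Put $B_1$ in the form $B'$. By the Appendix, any other $K$ is of type 6, or of type 7 with a finite nonzero endpoint $c$. Both $\pm B_2$ point into $K$. So $F_c$ vanishes identically when it is computed for $B_2=(m_{ij})$.

In type 6, compare the coefficients of $1,s,s^2,e^{\pm s},se^{\pm s}$. This gives $B_2=m_{22}I+m_{12}B'$.

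In type 7, formula (7) gives

$$m_{13}=m_{31}=0,\qquad qm_{11}-m_{22}+pm_{33}=0.$$

If $p\ne q$, the other four off-diagonal entries vanish as well. If $p=q$, we obtain $2m_{21}=c^2m_{32}$ and $2m_{23}=c^2m_{12}$. The other endpoint $c'$ then gives $m_{21}=m_{23}=0$ if it is zero, $m_{12}=m_{32}=0$ if it is infinite, and the same two equations with $c'$ otherwise. So all four entries vanish unless $c'=-c$, in which case $K$ is quadratic.

Thus $B_2\in\operatorname{span}\{I,B'\}$. Being traceless, $B_2$ is proportional to $B_1$, a contradiction. □

## IV. Relation to Systems on Other Groups and on $\mathbb R^3\setminus\{0\}$

The following reduction is a standard consequence of (F3).

**Lemma IV.1.** *Let $G$ be semisimple with finite center, and assume the rank condition. Then (1) is controllable if and only if its projection to each noncompact simple factor of the adjoint group is controllable.*

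*Proof.* Necessity is clear. For sufficiency, let $G'$ be the product of these factors. If the image of $\mathcal R$ in $G'$ were proper, then by (F3) it would be intransitive on some $G'/P$ with $P$ maximal. This is impossible, because $G'$ acts there through a single factor. So $\mathcal R$ maps onto $G'$.

Take $g\in\operatorname{int}\mathcal R$, and choose $h\in\mathcal R$ so that $k=gh$ lies in the kernel of $G\to G'$. This kernel is compact, so positive powers of $k$ accumulate at $k^{-1}$. Hence

$$I=kk^{-1}\in(\operatorname{int}\mathcal R)\,\overline{\mathcal R}\subset\operatorname{int}\mathcal R,$$

and (F1) applies. □

Since $su(1,1)\cong so(2,1)$ and $sl(2,\mathbb C)\cong so(3,1)$, we obtain the following.

**Corollary IV.2.** *Let $G$ be semisimple with finite center, and let each noncompact simple ideal of its Lie algebra be $su(1,1)$, $sl(2,\mathbb C)$ or $sl(3,\mathbb R)$. Then (1) is controllable if and only if the rank condition holds, (S) holds on each ideal of the first two kinds, and no obstruction of Theorems III.8 and III.10 occurs on an ideal of the third kind.*

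On each ideal, the projected $B_l$ are first replaced by a basis of their span.

Next let $A,B_l$ be arbitrary real $3\times3$ matrices, with the $B_l$ independent, and consider

$$\dot x=\Big[A+\sum_l u_lB_l\Big]x,\qquad x\in\mathbb R^3\setminus\{0\}. \tag{8}$$

Controllability now means that $\mathcal R\subset GL(3,\mathbb R)$ acts transitively. As usual, we separate the angular and radial motions (cf. [20]).

**Theorem IV.3.** *System (8) is controllable if and only if (a) holds and both (b) and (c) fail.*

*(a) The traceless parts of $A,B_l$ generate a conjugate of $so(3)$, or define a controllable system on $SL(3,\mathbb R)$.*

*(b) $r\ge2$, and in some basis all $B_l$ are skew-symmetric and $A+A^T$ is semidefinite.*

*(c) $r=1$, in some basis $B_1$ is a multiple of $E_{21}-E_{12}$, and there is a sign $\varepsilon$ such that for every $c>0$ some $\theta\in[0,1]$ satisfies*

$$\varepsilon\Big(\frac{\theta\cos s}{c},\ \frac{\theta\sin s}{c},\ 1-\theta\Big)A\,(c\cos s,\ c\sin s,\ 1)^T\le0\quad\text{for all }s. \tag{9}$$

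*Proof. Step 1: (a) is equivalent to transitivity on rays.* The action on rays depends only on the traceless parts. If it is transitive, they generate an irreducible subalgebra of $sl(3,\mathbb R)$. Up to conjugacy this is $so(3)$, $so(2,1)$ or $sl(3,\mathbb R)$. The second preserves a cone and is excluded. In the third case, Lemma III.5 gives controllability on the group. The converse follows from (F1). Assume (a) from now on.

*Step 2: if $\mathcal R$ and $\mathcal R^{-1}$ are unbounded, then (8) is controllable.* The algebra $[\mathcal L,\mathcal L]$ is $so(3)$ or $sl(3,\mathbb R)$, and unboundedness excludes $\mathcal L=so(3)$. So $\mathcal Lx=\mathbb R^3$ for all $x\neq0$. Hence $\mathcal Rx$ and $\mathcal R^{-1}x$ have interior points.

Fix $x$ and put $\Lambda=\{\lambda>0:\lambda x\in\mathcal Rx\}$. This is a multiplicative semigroup. Steering an interior point of $\mathcal Rx$ to the ray of $x$ shows that $\Lambda$ contains an interval.

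Every unit vector can be steered to a positive multiple $\mu y$ of a fixed interior point $y$ of $\mathcal R^{-1}x$. All nearby vectors can then be steered to $\mu x$. By compactness there is $\mu_0>0$ such that each $z\ne0$ can be steered to $\mu x$ for some $\mu\ge\mu_0|z|$.

The set $\mathcal Rx$ is $\mathcal R$-invariant and spans $\mathbb R^3$, so it is unbounded. Thus $\Lambda$ contains a number greater than $1$. The same argument for $\mathcal R^{-1}$ gives a number less than $1$. Therefore $\Lambda=(0,\infty)$, and Step 1 gives controllability.

*Step 3: if $\mathcal R^\varepsilon$ is bounded for a sign $\varepsilon$, then (b) or (c) holds.* The norm $\nu(x)=\sup_{g\in\mathcal R^\varepsilon}|gx|$ is invariant under $e^{\mathcal B}$ and nonincreasing under $e^{\varepsilon tA}$, $t\geq0$. So $\mathcal B\subset so(3)$ in a suitable basis. If $r\ge2$, then $\mathcal B=so(3)$, the norm is Euclidean, and (b) follows.

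If $r=1$, take a supporting functional of $\nu$ at $(c,0,1)^T$, scaled to equal $1$ there. By rotation invariance it has the form $(\theta/c,0,1-\theta)$. The vectors $\pm(c,0,-1)^T$ have the same norm as $(c,0,1)^T$, so $0\le\theta\le1$. Rotating the point and the functional, and differentiating along $e^{\varepsilon tA}$ at $t=0$, gives (9).

*Step 4: (b) and (c) each prevent controllability.* Under (b), $|x|$ is monotone. Under (c), reverse time if necessary so that $\varepsilon=1$. Let $\theta(c)$ be the least admissible value in (9). This function is lower semicontinuous, hence Borel. With $\rho=(x_1^2+x_2^2)^{1/2}$, put

$$\nu(x)=|x_3|\exp\int_0^{\log(\rho/|x_3|)}\theta(e^t)\,dt\qquad(\rho x_3\ne0).$$

This function is homogeneous of degree one and nondecreasing in $\rho$ and in $|x_3|$. It therefore extends continuously to $\mathbb R^3$. Where $\rho x_3\neq0$, change of variables in the integral and (9) give

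$$\frac d{dt}\log\nu=\theta\,\frac{\dot\rho}{\rho}+(1-\theta)\frac{\dot x_3}{x_3}\le0\quad\text{almost everywhere}.$$

For a constant control and an initial point with $\rho x_3\ne0$, the analytic function $\rho^2x_3$ has isolated zeros in $t$. So $\nu$ is nonincreasing along the whole trajectory. By continuity this holds for all initial points. Hence no $x$ with $\nu(x)>0$ can be steered to $2x$. □

## V. Examples

**Example 1 (three coupled modes).** On $\mathbb C^3$ with the form $\operatorname{diag}(-1,1,1)$, take $w=e_3$ and

$$H=\begin{pmatrix}0&g&0\\-g&0&\kappa\\0&\kappa&0\end{pmatrix},\qquad g,\kappa\in\mathbb R\setminus\{0\} .$$

This models downconversion of strength $g$, a beam splitter coupling of strength $\kappa$, and a controlled detuning of the third mode.

The brackets $[B,A]$ and $[B,[B,A]]$ generate the $su(2)$ of the last two coordinates. Together with the $g$-term, this generates $su(2,1)$. We have $x(\omega)=(g\kappa,\ \kappa\omega,\ \omega^2+g^2)^T$, so

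$$\varphi(\omega)=\kappa^2(\omega^2-g^2)+(\omega^2+g^2)^2,\qquad \min\varphi=g^2(g^2-\kappa^2).$$

By Theorem III.7, the system is controllable exactly when $|g|<|\kappa|$.

**Example 2 (ellipticity is not necessary on $SL(2,\mathbb C)$).** With Pauli matrices, let $A=\sigma_x$ and $B=(1+i)\sigma_z$. Since $[B,[B,A]]=8i\sigma_x$, the algebra $\mathcal L$ contains $\mathbb C\sigma_x$, and then also $\mathbb C\sigma_y$ and $\mathbb C\sigma_z$. On $\mathbb R^{3,1}$ the eigenvalues of $B$ are $\pm2,\pm2i$, so Lemmas III.4 and IV.1 give controllability. However, $(A+uB)^2=(1+2iu^2)I$, so $\Omega=\emptyset$.

**Example 3 (condition (S) is not sufficient for all systems on $SO(4,1)$).** Use coordinates $(x_+,x_-,y)\in\mathbb R^2\times\mathbb R^3$ with the form $|y|^2-2x_+x_-$. Fix unit vectors $e,f\in\mathbb R^3$ with $e\cdot f=1/\sqrt2$. Put $Zy=e\times y$ and $Yy=3f\times y$, and consider

$$\dot x_\pm=e\cdot y\pm ux_\pm,\qquad \dot y=Yy+(x_++x_-)e+\tfrac{u}{10}Zy .$$

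Here $B=D+Z/10$ and $A=A_++A_-+Y$, with $D$ and $A_\pm$ as in Lemma III.4. Spectral projection for $\operatorname{ad}B$ puts $A_\pm$ and $Y$ in $\mathcal L$. The bracket $[A_+,A_-]$ is a nonzero multiple of $D$, and $Y,Z$ generate $so(3)$. So the rank condition holds. Also $\ker B=\mathbb Re$ and $\langle Ae,Ae\rangle=9/2-2>0$, so (S) holds.

On the future null cone with $y\ne0$, put

$$s=\tfrac12\log(x_+/x_-),\qquad f_s=\exp(sZ/10)f,\qquad h=f_s\cdot y .$$

The function $h$ extends continuously by $0$ at $y=0$ and is invariant under the flow of $B$. Along $A$ we have

$$|\dot s|\le\frac{x_++x_-}{|y|}=\sqrt2\cosh s,\qquad |f_s\cdot Yy|\le\tfrac3{10}|s|\,|y|,\qquad f_s\cdot e=\tfrac1{\sqrt2}.$$

Therefore, for every control,

$$\dot h\ge|y|\Big[\big(1-\tfrac{\sqrt2}{10}\big)\cosh s-\tfrac3{10}|s|\Big]>0 .$$

So $\{h>0\}$ is a nonempty proper invariant subset of the future null cone, and the system is uncontrollable.

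**Example 4 (no semialgebraic criterion exists on $SL(3,\mathbb R)$).** Fix an irrational $p\in(0,1)$ and put $q=1-p$. For $k\geq1$ and $\mu\ge0$, let $B$ and $A$ be the traceless parts of

$$\operatorname{diag}(p,0,-q)\qquad\text{and}\qquad\begin{pmatrix}0&k/q&1/q\\-k&-2\mu&0\\1/p&0&0\end{pmatrix}.$$

Spectral projection for $\operatorname{ad}B$ gives $E_{12},E_{21},E_{13},E_{31}\in\mathcal L$, so the rank condition holds.

The matrix $A$ has $P_{+1}$ by (γ). It can have $P_{-1}$ only through (α). With $c=-e^t$, that condition reads

$$\mu+\cosh s\ge k\cosh(ps-t)\quad\text{for all }s .$$

Averaging over $\pm s$ shows that $t=0$ is the best choice. So $P_{-1}$ holds exactly when

$$\mu\ge g(k):=\max_s\,(k\cosh ps-\cosh s).$$

For $-JAJ$, the same computation gives the stronger condition $-\mu\ge g(k)$. For $-A$ and $JAJ$, the entries in positions $(1,3)$ and $(3,1)$ are negative. Then (α) and (γ) fail, and (β) holds for only one sign. By Theorem III.8, the system is controllable exactly when $\mu<g(k)$.

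For $s\ge0$,

$$\tfrac k2e^{ps}-e^s\le k\cosh ps-\cosh s\le ke^{ps}-\tfrac12e^s .$$

Hence $g(k)$ lies between two positive multiples of $k^{1/q}$ for large $k$. A semialgebraic function has a rational growth exponent, whereas $1/q$ is irrational. So even for this fixed $B$, the controllable drifts do not form a semialgebraic set. Jurdjevic and Kupka anticipated the absence of a semialgebraic criterion for general bilinear systems [4]. This example shows it for $3\times3$ matrices.

## VI. Conclusion

The criterion of [1] extends to all dimensions in two ways: to rank one control Hamiltonians on $SU(n,1)$, and to rank two control matrices on $SO(n,1)$. For unbounded controls, the classification is complete on $SL(2,\mathbb C)$, on $SL(3,\mathbb R)$, on the semisimple groups of Corollary IV.2, and on $\mathbb R^3\setminus\{0\}$. We have not treated bounded controls, the symplectic groups of rank at least two, or general control matrices on $SO(n,1)$ with $n\ge4$ and on $SU(n,1)$ with $n\ge2$.

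## Appendix

We list the proper cones $K\subset\mathbb R^3$ invariant under all $e^{sB'}$, up to replacing $K$ by $-K$. Coordinates are $(x,y,z)$. We use repeatedly that $K$ contains every limit of positively rescaled orbit points, and contains no pair $\pm v\ne0$.

*Type 1.* As $s\to\infty$, the normalized orbit of a generic interior point accumulates at opposite vectors of the rotation plane. No cone exists.

*Type 2.* The orbit $(x+sy,y,z)$ with $y\neq0$ gives $\pm e_1\in K$. No cone exists.

*Type 3.* Rotation by $\pi$ shows that $K\cap\{z=0\}=\{0\}$. So we may assume $z>0$ on $K\setminus\{0\}$. The section $z=1$ is a disc, and

$$K=\{\sqrt{x^2+y^2}\le cz\},\qquad c>0.$$

*Type 4.* Orbits are $(x+sy+s^2z/2,\ y+sz,\ z)$. We may take an interior point with $z>0$. Then $e_1\in K$, and $z\ge0$ on $K$, since otherwise $-e_1\in K$. The section $z=1$ is a union of parabolas $x-y^2/2=\text{const}$, and is stable under adding positive multiples of $e_1$. Hence $K$ is the closed cone over $\{z=1,\ x\ge y^2/2+c\}$ for some $c\in\mathbb R$. This cone is quadratic.

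*Type 5.* Letting $s\to\pm\infty$ shows that $K$ is stable under both projections of $\mathbb R^2\oplus\mathbb Re_3$. So $K=K_0\oplus\mathbb R_{\ge0}e_3$ with $K_0$ a proper planar cone. This cone is simplicial.

*Type 6.* Orbits are $(x+sy,\ y,\ e^sz)$. We may take an interior point with $y>0$ and with $z\neq0$ of sign $\delta$. Then $-e_1,\delta e_3\in K$, and consequently $y\ge0$ and $\delta z\ge0$ on $K$. The section $y=1$ is a union of curves $ze^{-x}=\text{const}$. It is stable under adding positive multiples of $\delta e_3$ and contains no line. Hence $K$ is the closed cone over $\{y=1,\ z/c\ge e^x\}$ for some $c\ne0$.

*Type 7.* Orbits are $(e^{ps}x,\ y,\ e^{-qs}z)$. After applying $J$ if necessary, we may take an interior point with $x,z>0$. Then $e_1,e_3\in K$, and $x,z\ge0$ on $K$. The line $x=z=1$ meets $K$ in a closed interval with endpoints $-\infty\le c_-\le0\le c_+\le\infty$. Therefore

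$$K=\overline{\{x,z>0,\ \ c_-\le y/(x^qz^p)\le c_+\}}. \tag{A1}$$

Since $x^qz^p$ is concave, this is a proper cone exactly when the endpoints are neither both zero nor both infinite. It is simplicial when one endpoint is zero and the other is infinite.

In types 3, 4, 6 and 7, differentiating the defining inequality at $v_c(s)$ gives a positive multiple of $\xi_c(s)$ as the inner normal.
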